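\documentclass[10pt,oneside]{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dmu}{\,\mathrm{d}\mu}

\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of Gaussian Integrability]{A Short Proof of Gaussian Integrability under the Lyapunov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\mathrm{L}=\Delta-\nabla V\cdot\nabla$ act on a complete connected Riemannian manifold on which $\mu=e^{-V}\mathrm{d}x$ is a probability measure. Liu proved that the Lyapunov condition $\mathrm{L}U+|\nabla U|^2\leqslant -cd^2(x,x_0)+b$ implies $\mu e^{\delta d^2(x,x_0)}<\infty$ for all $\delta<\sqrt{c}$. We prove this in a few lines, by testing the condition against one explicit compactly supported function. No moment recursion or Dirichlet form theory is needed. Under the corresponding hypotheses, the same function handles unbounded diffusion coefficients, jump processes and a condition of Gozlan's type, where it gives an exponent independent of the dimension.
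\end{abstract}

\maketitle

\section{Introduction}

This note simplifies the proof of the main result of Liu \cite{Liu}. Throughout, $E$ is a complete connected finite-dimensional Riemannian manifold with geodesic distance $d$ and volume measure $\mathrm{d}x$. We take $V\in C^2(E)$ such that $\mu=e^{-V}\mathrm{d}x$ has total mass one, and put $\mathrm{L}=\Delta-\nabla V\cdot\nabla$. We fix $x_0\in E$ and write $r=d(\cdot,x_0)$.

The Lyapunov condition asks for a locally Lipschitz function $U$ and constants $c>0$, $b\geqslant0$ with
\begin{equation}\label{eqLya}
  \mathrm{L}U+|\nabla U|^2\leqslant -cr^2+b
\end{equation}
in the sense of distributions. After one integration by parts, this says that
\begin{equation}\label{eqWeak}
  \int (cr^2-b)h\dmu\leqslant\int\left(\nabla U\cdot\nabla h-|\nabla U|^2h\right)\mathrm{d}\mu
\end{equation}
for all nonnegative $h\in C_{\mathrm{c}}^\infty(E)$. The classical form $\mathrm{L}W\leqslant(-cr^2+b)W$, with $W\geqslant1$ of class $C^2$, is the case $U=\log W$.

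On their way to Talagrand's inequality, Cattiaux-Guillin-Wu \cite{CGW} deduced from (\ref{eqLya}) that $\mu e^{\delta r^2}<\infty$ for some $\delta>0$. They passed through a spectral gap and two transport inequalities, and asked for a direct argument. Liu \cite[Proposition 1.1]{Liu} found one, with the optimal range $\delta<\sqrt c$, and Cattiaux-Guillin \cite{CG} later extended the result to more general Lyapunov conditions. Liu's proof is the simplest that we know of in the literature. It starts from the inequality
\begin{equation}\label{eqHardy}
  \int(cr^2-b)f^2\dmu\leqslant\int|\nabla f|^2\dmu,
\end{equation}
established in \cite{CGW} on the whole domain of the Dirichlet form. It then derives a three-term recursion for the moments $\mu r^{2n}$, reduces it to two terms by the Cauchy-Schwarz inequality, extracts a factorial bound, and sums the exponential series.

We replace all of these steps by a single substitution, $h=f_n^2$ in (\ref{eqWeak}), where
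\begin{equation}\label{eqTest}
  f_n=\min\left\{e^{\delta r^2/2},\ (n-r)_+\right\}.
\end{equation}
As $r$ grows, this function follows the Gaussian weight and then descends to zero with slope one. Since $\mu$ is a probability measure, the descent contributes at most $1$ to the energy, however high it starts. We obtain Liu's theorem together with an explicit bound.

\begin{proposition}\label{propMain}
Assume (\ref{eqLya}). Then for every $0<\delta<\sqrt c$,
\[
  \mu e^{\delta r^2}\leqslant 1+(1+b)\exp\left(\frac{\delta(1+b)}{c-\delta^2}\right)<\infty .
\]
\end{proposition}

\begin{remark}
Two ingredients of the proof are classical. Eliminating $U$ by completing a square is how (\ref{eqHardy}) is proved in \cite{CGW}, following Bakry-Barthe-Cattiaux-Guillin \cite{BBCG}; we repeat that line in full. Inserting an exponential weight and absorbing its gradient is the method of Agmon \cite{Agmon}. Weights that rise and then fall with the distance were used to relate volume and spectrum by Brooks \cite{Brooks}, see also Haeseler-Keller-Wojciechowski \cite{HKW}. Our contribution is to apply this method here with the truncation (\ref{eqTest}). Merely capping the weight would require a further cut-off and a second limit, or (\ref{eqHardy}) on the form domain. The function (\ref{eqTest}) requires neither.
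\end{remark}

\begin{remark}\label{remCrit}
The proof also reaches the critical exponent: (\ref{eqLya}) implies
\[
  \mu\left((1+r)^{-p}e^{\sqrt c\,r^2}\right)<\infty\qquad\text{for all } p>b/\sqrt c .
\]
The standard Gaussian measure on $\mathbb{R}^m$ satisfies (\ref{eqLya}) with $x_0=0$, $U=|x|^2/4$, $c=1/4$ and $b=m/2$, and there the integral is finite exactly when $p>m=b/\sqrt c$. So neither the range of $\delta$ nor that of $p$ can be enlarged in general.
\end{remark}

The paper \cite{Liu} contains three companion results, and (\ref{eqTest}) applies to each of them. The first concerns unbounded diffusion coefficients. Let $E=\mathbb{R}^m$ with the Euclidean distance, let $A$ be a $C^1$ field of symmetric positive-definite matrices with largest eigenvalue $\lambda_{\max}$, and set
\[
  \mathrm{L}_af=\tfrac12e^{V}\operatorname{div}\left(e^{-V}A\nabla f\right),\qquad
  \Gamma_a(f,g)=\tfrac12\langle\nabla f,A\nabla g\rangle .
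\]
The next statement appears in \cite[Proposition 1.4]{Liu} for $\delta<\sqrt c$. The larger range comes simply from keeping the factor $\frac12$ in $\Gamma_a$.

\begin{proposition}\label{propUnb}
Assume that $\mu\lambda_{\max}<\infty$ and that a $C^2$ function $W\geqslant1$ satisfies $\mathrm{L}_aW\leqslant(-cr^2+b)\lambda_{\max}W$ with $c>0$, $b\geqslant0$. Then $\mu(\lambda_{\max}e^{\delta r^2})<\infty$ for every $\delta<\sqrt{2c}$.
\end{proposition}

The second concerns jumps. For a kernel $\nu$ on $\mathbb{R}^m$ with $\int\min\{1,|y|^2\}\nu(x,\mathrm{d}y)<\infty$, set
\begin{align*}
  \mathrm{L}_\nu f(x)&=\int\left[f(x+y)-f(x)-\nabla f(x)\cdot y\,\mathbf{1}_{|y|<1}\right]\nu(x,\mathrm{d}y),\\
  \Gamma_\nu(f,g)(x)&=\frac12\int[f(x+y)-f(x)][g(x+y)-g(x)]\,\nu(x,\mathrm{d}y).
\end{align*}
Here $\mu$ is a probability measure that need not have a density. The role of $r$ is played by a measurable function $\rho:\mathbb{R}^m\to[0,\infty)$, which in \cite{Liu} is the intrinsic distance to $x_0$.

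\begin{proposition}\label{propJump}
Assume that $\Gamma_\nu(\rho,\rho)\leqslant1$ and that, for some $K>0$, we have $|\rho^2(x+y)-\rho^2(x)|\leqslant K$ for all $x$ and $\nu(x,\cdot)$-almost all $y$. Let $W\geqslant1$ satisfy $\mathrm{L}_\nu W\leqslant(-c\rho^2+b)W$ with $c>0$, $b\geqslant0$. Assume also the integration by parts formula
\begin{equation}\label{eqIBP}
  -\int h\,\mathrm{L}_\nu W\dmu=\int\Gamma_\nu(h,W)\dmu
\end{equation}
for $h=F(\rho)^2/W$, whenever $F$ is Lipschitz with compact support in $[0,\infty)$. Then $\mu e^{\delta\rho^2}<\infty$ for every $\delta<\frac2K\log\left(1+\frac12K\sqrt c\right)$.
\end{proposition}

\begin{remark}
Integration by parts against $W$ is also used in the proof of \cite[Proposition 1.6]{Liu}; we have listed the instances we need as a hypothesis. The range stated there is $\delta<C\min\{\sqrt c,K^{-1}\}$ for an unspecified $C$. By concavity of the logarithm, ours contains this range with $C=2\log\frac32$. Its upper end tends to $\sqrt c$ as $K\to0$.
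\end{remark}

The third replaces (\ref{eqLya}) by a condition modelled on a criterion of Gozlan \cite{Gozlan}.

\begin{proposition}\label{propGoz}
Let $\mu=e^{-V}\mathrm{d}x$ be a probability measure on $\mathbb{R}^m$ with $V\in C^2$, and assume
\begin{equation}\label{eqGoz}
  \liminf_{|x|\to\infty}\ \sum_{i=1}^m\frac{\frac{23}{27}(\partial_iV)^2-\partial_i^2V}{1+x_i^2}\geqslant m .
\end{equation}
Then $\mu e^{\delta|x|^2}<\infty$ for every $\delta<\frac{2}{3\sqrt3}$.
\end{proposition}

\begin{remark}
The bound in \cite[Proposition 1.8]{Liu} is $\delta<\frac{2}{3\sqrt3}\big(1-\sqrt{1-1/m}\big)$. It agrees with ours for $m=1$ and tends to zero as $m\to\infty$. We do not claim that $\frac{2}{3\sqrt3}$ is optimal.
\end{remark}

Section \ref{secLya} treats the Lyapunov conditions, starting with the complete proof of Proposition \ref{propMain}. Section \ref{secGoz} treats (\ref{eqGoz}). In all proofs we may take $\delta>0$.

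\section{Proof of Propositions \ref{propMain}, \ref{propUnb} and \ref{propJump}}\label{secLya}

\begin{proof}[Proof of Proposition \ref{propMain}]
By mollification, (\ref{eqWeak}) holds for every nonnegative Lipschitz $h$ with compact support, as $\nabla U$ is locally bounded. Closed balls in $E$ are compact, so we may take $h=f_n^2$ with $f_n$ as in (\ref{eqTest}). Almost everywhere, $|\nabla r|\leqslant1$ and the gradient of a minimum is that of the function attaining it. Hence $|\nabla f_n|^2\leqslant\delta^2r^2f_n^2+1$ a.e., and
\begin{equation}\label{eqChain}
\begin{split}
  \int(cr^2-b)f_n^2\dmu
  &\leqslant\int\left(2f_n\nabla U\cdot\nabla f_n-f_n^2|\nabla U|^2\right)\mathrm{d}\mu\\
  &\leqslant\int|\nabla f_n|^2\dmu\ \leqslant\ \delta^2\int r^2f_n^2\dmu+1 .
\end{split}
\end{equation}
With $\alpha=c-\delta^2>0$, this reads
\begin{equation}\label{eqKey}
  \int(\alpha r^2-b)f_n^2\dmu\leqslant1 .
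\end{equation}
The function $(1+b-\alpha r^2)f_n^2$ can be positive only where $r^2<(1+b)/\alpha$, so it is at most $M=(1+b)e^{\delta(1+b)/\alpha}$. Adding its integral to (\ref{eqKey}) gives $\int f_n^2\dmu\leqslant1+M$. Since $f_n^2\uparrow e^{\delta r^2}$, monotone convergence yields $\mu e^{\delta r^2}\leqslant1+M$.
\end{proof}

The rest of the note consists of variations on this argument.

\begin{proof}[Proof of Remark \ref{remCrit}]
Replace $e^{\delta r^2/2}$ in (\ref{eqTest}) by $(1+r)^{-p/2}e^{\sqrt c\,r^2/2}$. The computation (\ref{eqChain}) now gives $\int Q(r)f_n^2\dmu\leqslant1$, where
\[
  Q(s)=cs^2-b-\left(\sqrt c\,s-\frac{p}{2(1+s)}\right)^2\longrightarrow p\sqrt c-b\qquad(s\to\infty).
\]
For $0<\varepsilon<p\sqrt c-b$, the function $(\varepsilon-Q(r))f_n^2$ is nonpositive outside a fixed ball, and so is bounded above uniformly in $n$. Adding its integral bounds $\varepsilon\int f_n^2\dmu$, and we let $n\to\infty$.
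\end{proof}

\begin{proof}[Proof of Proposition \ref{propUnb}]
For $U=\log W$ we have $\mathrm{L}_aW/W=\mathrm{L}_aU+\Gamma_a(U,U)$. Multiplying the hypothesis by $f_n^2/W$ and integrating by parts gives
\begin{align*}
  \int(cr^2-b)f_n^2\lambda_{\max}\dmu
  &\leqslant\int\left(2f_n\Gamma_a(U,f_n)-f_n^2\Gamma_a(U,U)\right)\mathrm{d}\mu\\
  &\leqslant\int\Gamma_a(f_n,f_n)\dmu\ \leqslant\ \frac12\int|\nabla f_n|^2\lambda_{\max}\dmu .
\end{align*}
So (\ref{eqKey}) holds for the probability measure proportional to $\lambda_{\max}\dmu$, with $\alpha=2c-\delta^2$ and with $2b$ in place of $b$. We conclude as in Proposition \ref{propMain}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propJump}]
Let $F(s)=\min\{e^{\delta s^2/2},(n-s)_+\}$ and $f_n=F(\rho)$. For real $u,v$ and positive $w,z$, the arithmetic-geometric mean inequality gives
\[
  \left(\frac{u^2}{w}-\frac{v^2}{z}\right)(w-z)\leqslant(u-v)^2 .
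\]
Therefore, by the Lyapunov condition and (\ref{eqIBP}),
\begin{equation}\label{eqJump}
  \int(c\rho^2-b)f_n^2\dmu\leqslant\int\Gamma_\nu(f_n^2/W,W)\dmu\leqslant\int\Gamma_\nu(f_n,f_n)\dmu .
\end{equation}

Put $\kappa=\frac2K(e^{\delta K/2}-1)$, so that $\kappa<\sqrt c$. We claim that for $s,t\geqslant0$ with $|t^2-s^2|\leqslant K$,
\begin{equation}\label{eqIncr}
  |F(t)-F(s)|^2\leqslant\left(1+\kappa^2(s^2+K)F(s)^2\right)(t-s)^2 .
\end{equation}
Write $\{s,t\}=\{p,q\}$ with $F(p)\leqslant F(q)$. If $F(p)=(n-p)_+$, then $F(q)-F(p)\leqslant(n-q)_+-(n-p)_+\leqslant|q-p|$. Otherwise $e^{\delta p^2/2}=F(p)\leqslant F(q)\leqslant e^{\delta q^2/2}$. In that case $p\leqslant q$, and by convexity of the exponential
\[
  F(q)-F(p)\leqslant F(p)\left(e^{\delta(q^2-p^2)/2}-1\right)\leqslant\frac\kappa2F(p)(q^2-p^2)\leqslant\kappa qF(p)(q-p).
\]
As $F(p)\leqslant F(s)$ and $q^2\leqslant s^2+K$, the claim follows.

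From (\ref{eqIncr}) and $\Gamma_\nu(\rho,\rho)\leqslant1$ we get $\Gamma_\nu(f_n,f_n)\leqslant1+\kappa^2(\rho^2+K)f_n^2$. Thus (\ref{eqJump}) gives (\ref{eqKey}) for $\rho$, with $\alpha=c-\kappa^2$ and with $b+\kappa^2K$ in place of $b$. We conclude as in Proposition \ref{propMain}.
\end{proof}

\section{Proof of Proposition \ref{propGoz}}\label{secGoz}

We use (\ref{eqTest}) once more, now with $r=|x|$.

\begin{proof}
Let $w_i=(1+x_i^2)^{-1}$, so that $\partial_iw_i=-2x_iw_i^2$ and $x_i^2w_i=1-w_i$. Denote the sum in (\ref{eqGoz}) by $\Phi$. Integrating the terms $\partial_i^2V$ by parts and completing the square, we find
\begin{equation}\label{eqGozIBP}
\begin{split}
  \int\Phi f_n^2\dmu
  &=\sum_{i=1}^m\int w_i\left[2f_n\,\partial_iV\,(\partial_if_n-x_iw_if_n)-\tfrac4{27}f_n^2(\partial_iV)^2\right]\mathrm{d}\mu\\
  &\leqslant\int S_n\dmu,\qquad\text{where }\ S_n=\frac{27}4\sum_{i=1}^mw_i(\partial_if_n-x_iw_if_n)^2 .
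\end{split}
\end{equation}
We estimate $S_n$ almost everywhere on the two parts of the minimum, using the following case of the arithmetic-geometric mean inequality:
\begin{equation}\label{eqAMGM}
  \tfrac{27}4(1-w)(w-s)^2\leqslant(1-s)^3,\qquad0\leqslant s\leqslant w\leqslant1 .
\end{equation}

Where $f_n=e^{\delta|x|^2/2}$, we separate the cases $w_i\leqslant\delta$ and $w_i>\delta$ to get
\[
  S_n=\frac{27}4f_n^2\sum_{i=1}^m(1-w_i)(w_i-\delta)^2\leqslant\theta mf_n^2,
  \qquad\theta=\max\left\{\tfrac{27}4\delta^2,(1-\delta)^3\right\}<1 .
\]

Elsewhere $|\nabla f_n|\leqslant1$. Each term of $T=\sum_i\frac{27}4(1-w_i)w_i^2$ is at most $1$ by (\ref{eqAMGM}), and $\min_iw_i\to0$ as $|x|\to\infty$. So $T\leqslant m-\frac12$ outside a fixed ball. There, the inequality $(u+v)^2\leqslant(1+2m)u^2+(1+\frac1{2m})v^2$ gives
\[
  S_n\leqslant\tfrac{27}4(1+2m)+\left(1+\tfrac1{2m}\right)Tf_n^2\leqslant\tfrac{27}4(1+2m)+\left(m-\tfrac1{4m}\right)f_n^2 .
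\]

Let $2\varepsilon=\min\{(1-\theta)m,\frac1{4m}\}$. By (\ref{eqGoz}) we may enlarge the ball so that $\Phi\geqslant m-\varepsilon$ outside it. Inside it, $\Phi$, $f_n$ and $\nabla f_n$ are bounded uniformly in $n$. Hence, for a constant $C$ independent of $n$,
\[
  \varepsilon f_n^2\leqslant\Phi f_n^2-S_n+C\qquad\text{a.e. on }\mathbb{R}^m .
\]
By (\ref{eqGozIBP}), $\int f_n^2\dmu\leqslant C/\varepsilon$, and monotone convergence finishes the proof.
\end{proof}

\end{document}
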